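# Asymptotic normality and confidence intervals for derivatives of fully trained wide neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-layer networks with at least as many neurons as observations. Both layers are fitted by global minimization of a least-squares criterion with a norm penalty, which for ReLU is ordinary weight decay. The data are $n$ values of an arbitrary Lipschitz function of $p$ standard Gaussian covariates, observed with Gaussian noise. Shen and Bellec (2020) proved that a corrected average of the derivatives of a network is asymptotically normal when the first layer is random and frozen. We prove such a result when the first layer is trained.

(1) For smooth activations such as softplus, a fixed penalty level, and $n$ proportional to $p$ or polynomially larger, normality holds for all but $\log p$ coordinates. The resulting intervals need no sample splitting and have length $O_{\mathbb P}(n^{-1/2})$. They cover a convex combination of the true derivatives at the data points, which is the regression coefficient whenever the covariate enters linearly.

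(2) If a little known noise is added to the labels, residuals and input gradients suffice to compute the intervals. This version extends to norm-constrained smooth deep networks of unrestricted width. It also extends to exact ReLU, for all but $o(p)$ coordinates, when $p^{1+\delta}\le n\le p^{O(1)}$.

(3) If the regression function is a fixed nonlinear network and $n/p$ is a large constant, suitably tuned intervals are strictly shorter than the random features intervals.

The main tool is a bound on the Jacobian of the residuals of a convex penalized least-squares fit. It requires neither strong convexity nor a description of the minimizer.

## 1 Model, contributions and related works

**A network with both layers trained.** Write $\bar x=(x,1)$ for $x\in\mathbb R^p$, and let $\mathbb S$ be the unit sphere of $\mathbb R^{p+1}$. Our estimate is any measurably chosen global minimizer

$$
(\hat a,\hat\omega)\in\operatorname*{argmin}_{a\in\mathbb R^d,\ \omega_1,\dots,\omega_d\in\mathbb S}\ \frac12\sum_{i=1}^n\Big(y_i-\sum_{k=1}^d a_k\sigma(\omega_k^\top\bar x_i)\Big)^2+n\lambda\|a\|_1. \tag{1}
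$$

The fitted function is $\hat f(x)=\sum_k\hat a_k\sigma(\hat\omega_k^\top\bar x)$, and the residuals are $r_i=y_i-\hat f(x_i)$. For ReLU, rescaling neurons shows that (1) gives the same fitted functions as unconstrained training with the weight decay $\frac{n\lambda}2\sum_k(a_k^2+\|\omega_k\|^2)$ [Neyshabur et al., 2015].

**Data and parameters of interest.** We observe $y_i=f(x_i)+\varepsilon_i$ with Gaussian covariates and noise. The weights $v_i=\partial r_i/\partial y_i$ exist almost surely, are functions of the data, and lie in $[0,1]$ (Proposition B.1). Define

$$
\bar\beta_j=\frac{\sum_i v_i\,\partial_jf(x_i)}{\sum_i v_i},\qquad \beta_j=\mathbb E\,\partial_jf(x_1), \tag{2}
$$

with $0/0=0$. Our intervals cover $\bar\beta_j$ for every Lipschitz $f$. If $f(x)=\beta_jx_j+g(x_{-j})$, then $\bar\beta_j=\beta_j$ whenever $\sum_iv_i>0$, for any $g$. Corollary 1 gives a more general condition under which the intervals cover the linear coefficient $\beta_j$.

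**Asymptotic setting.** For a constant $K>1$, we let

$$
p\to\infty,\qquad p/K\le n\le p^K,\qquad d\ge n. \tag{3}
$$

This includes the proportional regime, in which $\hat f$ is in general inconsistent.

### 1.1 Contributions

**Normality with learned features.** Theorem 1 is the counterpart for (1) of the central limit theorem (CLT) of Shen and Bellec [2020]. Their proof differentiates the closed form of ridge regression and bounds its resolvent. Problem (1) has no closed form and is not convex in its parameters. Its minimizers are not unique, and nothing bounds its Hessian away from singularity.

**Intervals without a Hessian.** Theorem 2 replaces the correction terms by a weighted sum of input gradients of one trained network. Theorem 3 extends this to ReLU and Corollary 2 to deeper networks.

**Shorter intervals.** Theorem 4 shows that the random features intervals always pay for the nonlinear part of a fixed multi-index function. When that function is a network, training the first layer removes this cost as $n/p$ grows.

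**A Jacobian inequality.** Theorem 5 bounds the sensitivity of the residuals to the design by quantities that involve only the fitted function. No inverse Hessian appears in the bound.

### 1.2 Related literature

**De-biasing by Stein's formula.** The form of our pivot comes from Shen and Bellec [2020]. The normal approximation that we use is due to Bellec and Zhang [2021, 2023]; see also Bellec [2025]. For $p\ge n$, Bellec and Zhang [2023] handle strongly convex penalties, and the Lasso and group Lasso under further conditions. The recent derivative-based analysis of general penalties in Bellec [2026] also assumes strong convexity. These de-biasing results concern predictors that are linear in fixed features.

**Inference with neural networks.** Ballarin et al. [2026] obtain CLTs for sieves with random hidden weights. Chen and White [1999] and Farrell et al. [2021] treat trained networks that converge at a sufficient rate. Chen et al. [2022] avoid sample splitting for consistent learners with $o(n^{-1/2})$ stability. When the covariate law is known, held-out data give valid intervals for any learner. Our subject is different: the law of the derivatives of one, possibly inconsistent, network at its own training points.

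**Trained networks in high dimension.** Han and Imaizumi [2025] describe the gradient descent iterates of networks of bounded width. Global minimizers have been analyzed for quadratic and diagonal networks [Erba et al., 2025; Defilippis et al., 2025]. We know of no earlier CLT for derivatives of (1) with a general activation and $n\asymp p$.

**Borrowed tools.** The hidden convexity of (1) is classical [Bengio et al., 2006; Bach, 2017]. Theorem 5 combines the difference quotient method of elliptic regularity with a device from disordered systems: integrating the second derivative of a value function to control a susceptibility [Ghirlanda and Guerra, 1998]. O-minimality was used for degrees of freedom by Vaiter et al. [2017]. Injected noise was used to estimate divergences by Ramani et al. [2008].

### 1.3 Notation

The matrix $X$ has rows $x_i^\top$ and columns $X_j$, and $\bar X$ has rows $\bar x_i^\top$. We write $g(X)=(g(x_i))_{i\le n}$. The norm $\|\cdot\|$ is Euclidean, $M^+$ is the pseudo-inverse, and $\Delta$ is the Laplacian in $x$. The standard normal density and distribution function are $\varphi$ and $\Phi$. Constants $C,c>0$ depend only on $K$, and $C_k$ also on $k$.

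## 2 Asymptotic normality and confidence intervals based on trained networks

We allow the network to be trained on the labels $y+s\xi$, where $s\in[0,1]$ and $\xi\sim N(0,I_n)$ is drawn independently by the statistician. Residuals and weights then refer to these labels. Ordinary training is the case $s=0$.

**Assumption 1 (data).** *The $x_i\sim N(0,I_p)$ and $\varepsilon_i\sim N(0,\theta_\varepsilon^2)$ are independent, with $1/K\le\theta_\varepsilon\le K$. The function $f$ is deterministic and $K$-Lipschitz, and $|\mathbb Ef(x_1)|\le K$.*

**Assumption 2 (network).** *Condition (3) holds, $\sigma$ is 1-Lipschitz and $|\sigma(0)|\le1$. The penalty level $\lambda\le K$ is deterministic, and one of the following holds.*

*(a) $\lambda\ge1/K$.*

*(b) $p\le n$, $\lambda\ge40(\theta_\varepsilon+s)\sqrt{p/n}$, and $\sup_x|f(x)-\int\sigma(\omega^\top\bar x)\mu(d\omega)|^2\le K\lambda$ for a signed measure $\mu$ on $\mathbb S$ of total variation at most $K$.*

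**Assumption 3 (smoothness).** *$\sigma$ is $C^2$ and $|\sigma''|\le\kappa$, where $\kappa\ge1$ may depend on $p$.*

### 2.1 Asymptotic normality for smooth activations

**Definition 1.** *Let $\vartheta$ be local coordinates for the parameters $(a_k,\omega_k)$ of the neurons with $\hat a_k\ne0$. At the minimizer, let $A$ be the Jacobian of the fitted values and $M$ the Hessian of the objective, both with respect to $\vartheta$. Put $H=AM^+A^\top$ and*

$$
T_j=\frac1{\|r\|}\Big[\sum_i(1-H_{ii})\big(\partial_j\hat f(x_i)-\bar\beta_j\big)+X_j^\top r+\sum_i r_i\,e_i^\top AM^+\nabla_\vartheta\partial_j\hat f(x_i)\Big]. \tag{4}
$$

*If no neuron is active, $H$ and the last sum are zero.*

Call $\sigma$ *definable* if it is definable in an o-minimal expansion of the real field. Softplus, tanh, the sigmoid and piecewise polynomials are examples [Wilkie, 1996].

**Theorem 1.** *Let Assumptions 1–3 hold with $s=0$ and $\sigma$ definable. Then $v_i=1-H_{ii}$ almost surely, and there are $N(0,1)$ variables $Z_j$ such that*

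$$
\sum_{j=1}^p\mathbb E\Big[\frac{\|r\|^2}n\,(T_j-Z_j)^2\Big]\le C\kappa. \tag{5}
$$

*For every $m\ge1$ there is a deterministic set $J_p$ of at least $p-m$ coordinates such that*

$$
\max_{j\in J_p}\ \sup_t|\mathbb P(T_j\le t)-\Phi(t)|\le C(\kappa/m)^{1/3}+Ce^{-cp}. \tag{6}
$$

For a fixed activation we may take $m=\log p$. The only unknown in (4) is $\bar\beta_j$. The condition $|T_j|\le\Phi^{-1}(1-\alpha/2)$ therefore defines an asymptotically exact $(1-\alpha)$ interval. Its half-length is $\Phi^{-1}(1-\alpha/2)L$, where

$$
L=\|r\|\Big/\sum_iv_i .
$$

The theorem also covers ReLU rounded at any scale $h\gg1/p$. In that case $\kappa=1/h$, and $o(p)$ coordinates are exceptional.

### 2.2 Intervals from input gradients, and the ReLU activation

For $s>0$, set $\pi_i=\xi_ir_i/s$ and

$$
T_j^s=\frac1{\|r\|}\Big[\sum_i\pi_i\big(\partial_j\hat f(x_i)-\bar\beta_j\big)+X_j^\top r\Big]. \tag{7}
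$$

One backward pass over the training set gives all $p$ intervals.

**Theorem 2.** *Under Assumptions 1–3 with $s\in(0,1]$, the bounds (5) and (6) hold for $T_j^s$, with $\kappa+s^{-2}$ in place of $\kappa$.*

The added noise may thus vanish, provided $s\gg p^{-1/2}$.

**Theorem 3.** *Let $\sigma(u)=\max(u,0)$, with any value in $[0,1]$ used for $\sigma'(0)$. Let Assumptions 1 and 2 hold. Suppose that $n\ge p^{1+\delta}$ and $p^{-\delta/16}\le s\le1$ for a fixed $\delta\in(0,1)$. Then there are sets $J_p$ with $|J_p|/p\to1$ such that*

$$
\max_{j\in J_p}\ \sup_t|\mathbb P(T_j^s\le t)-\Phi(t)|\to0 .
$$

### 2.3 The linear part under a non-linear perturbation

**Corollary 1.** *Work under Theorem 1 with $\kappa=o(p)$, Theorem 2 with $\kappa+s^{-2}=o(p)$, or Theorem 3. Let $S$ be a deterministic set of coordinates, and let $\Sigma_S$ be the covariance matrix of $(\partial_jf(x_1))_{j\in S}$. If $n\|\Sigma_S\|_F/p\to0$, the pivot remains asymptotically normal with $\beta_j$ in place of $\bar\beta_j$, uniformly over all but $o(p)$ coordinates of $S$.*

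When $n\asymp p$, the condition holds for a linear function plus a perturbation spread over many directions. An example is $p^{-1/2}\sum_jg(x_j)$ with $g$ centered and Lipschitz. An arbitrary Lipschitz function of the coordinates outside $S$ may be added.

### 2.4 Length of the intervals

Let $L_{\rm RF}=\|(I-H_{\rm RF})y\|/\operatorname{tr}(I-H_{\rm RF})$ be the corresponding length in Shen and Bellec [2020]. Here $H_{\rm RF}$ is the hat matrix of their ridge regression on features with iid $N(0,1/p)$ weights. The Lipschitz activation, the limiting ratio of width to $n$ and the positive ridge parameter are fixed but arbitrary.

**Theorem 4.** *Let Assumption 1 hold.*

*(i) Under Assumption 2, $nL^2=O_{\mathbb P}(1)$. If $s\sqrt n\to\infty$, then also $\sum_i\pi_i/\sum_iv_i\to1$ in probability.*

*(ii) Under Assumption 2(b) with $\lambda\le c$, we have $|nL^2-\theta_\varepsilon^2-s^2|\le C\sqrt\lambda+o_{\mathbb P}(1)$.*

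*(iii) Let $p/n\to\psi\in(0,\infty)$ and $f(x)=g(U^\top x)$, where $g$ is a fixed function on $\mathbb R^{k_0}$ and $U^\top U=I_{k_0}$. Put $\theta_{\rm NL}^2=\operatorname{Var}f(x_1)-\|\beta\|^2$. Then $nL_{\rm RF}^2\ge\theta_\varepsilon^2+\theta_{\rm NL}^2-o_{\mathbb P}(1)$.*

For example, let $\sigma$ be softplus and $f(x)=b^\top x+\sigma(\eta^\top x)$, where the unit vectors $b,\eta$ are supported on disjoint halves of the coordinates. This is a network with three neurons, because $\sigma(u)-\sigma(-u)=u$. On the support of $b$ the parameter of interest is $b_j$. With $s=0$ and $\lambda=40\theta_\varepsilon\sqrt{p/n}$,

$$
nL^2\le\theta_\varepsilon^2+C\psi^{1/4}+o_{\mathbb P}(1).
$$

For small $\psi$ this is below the bound in (iii). It approaches $\theta_\varepsilon^2$, the value available when all of $f$ except $b_j$ is known.

### 2.5 General convex penalties and deeper networks

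Let $\mathcal G\ni0$ be a convex set of functions on $\mathbb R^p$, and let $P\ge0$ be convex on $\mathcal G$ with $P(0)=0$. Define

$$
\mathcal L(g;X,y)=\tfrac12\|y-g(X)\|^2+P(g),\qquad V(X,y)=\min_{g\in\mathcal G}\mathcal L(g;X,y). \tag{8}
$$

Call the problem *regular* if every $(X,y)$ has a $C^2$ minimizer $\hat f$, chosen so that $\hat f(x)$, $\nabla\hat f(x)$ and $\nabla^2\hat f(x)$ are measurable and locally bounded in $(X,y,x)$. Derivatives in $x_{ij}$ are taken with $y$ fixed.

**Theorem 5.** *Consider a regular problem under Assumption 1, with $s=0$ and any $n,p$. Suppose that*

$$
\Gamma=\mathbb E\sum_i\|\nabla\hat f(x_i)\|^2\quad\text{and}\quad\Lambda=\mathbb E\sum_i|r_i\,\Delta\hat f(x_i)|
$$

*are finite. Then $(X,y)\mapsto r$ belongs to $W^{1,2}_{\rm loc}$, and*

$$
\mathbb E\sum_{i,j}\Big\|\frac{\partial r}{\partial x_{ij}}+\partial_j\hat f(x_i)e_i\Big\|^2\le Q, \tag{9}
$$

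*where*

$$
Q=\Gamma+\mathbb E\sum_ir_i\Big[\Big(x_i-\frac{\varepsilon_i\nabla f(x_i)}{\theta_\varepsilon^2}\Big)^{\!\top}\nabla\hat f(x_i)-\Delta\hat f(x_i)\Big].
$$

*Moreover, let $\zeta_j=X_j^\top r-\sum_i\partial r_i/\partial x_{ij}-\bar\beta_j\sum_iv_i$. There are $N(0,1)$ variables $Z_j$ such that*

$$
\sum_j\mathbb E(\zeta_j-\|r\|Z_j)^2\le45\,(Q+\Gamma+nK^2). \tag{10}
$$

For linear predictors $\hat f(x)=\hat b^\top x$, we have $\sum_ir_ix_i^\top\hat b=r^\top(y-r)\le\|y\|^2/4$. The right side of (10) is then at most $Cn(1+\mathbb E\|\hat b\|^2)$. This holds for any ratio $p/n$, without strong convexity or sparsity.

For depth, let $\mathcal U_1=\{\sigma(\omega^\top\bar x):\omega\in\mathbb S\}$. Let $\mathcal U_{l+1}$ consist of the functions $\sigma(\sum_kc_ku_k)$ with finitely many $u_k\in\mathcal U_l$ and $\|c\|_1\le1$.

**Corollary 2.** *Replace the neurons in (1) by elements of $\mathcal U_D$, so that all layers are trained and the inner widths are unrestricted. Under Assumptions 1, 2(a) and 3, Theorems 2 and 4(i) hold with constants that also depend on $D$.*

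## 3 Some observations

**The role of overparametrization.** The width is used only to make (1) convex in function space. The fitted values of a narrow network can jump as the data move, and a pointwise Jacobian misses the jumps [Tibshirani, 2015]. For $d\ge n$ the weights may still jump, but the fitted values have a square integrable weak derivative.

**Small penalties.** If conditions (a) and (b) are dropped and $\lambda\le1$, the proof still gives (6), with $\kappa\lambda^{-4}$ in place of $\kappa$. One uses the bounds $\|\hat a\|_1\le\|y\|^2/(2n\lambda)$ and $\|r\|\ge c\lambda\sqrt n$ from the proof of Proposition B.3. We make no claim about length in that case.

**Conclusion.** Asymptotic normality of corrected derivatives survives feature learning. Our results concern global minimizers, a known Gaussian design and most coordinates. They do not assert that a given optimizer reaches a global minimizer. Narrow networks, and exact ReLU with $n\asymp p$, remain open.

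# Supplementary material

## Appendix A. Outline of the proof of the main result

The numerator of $T_j$ is $X_j^\top r$ minus the divergence of $r$ in $X_j$. Proposition B.2 reduces its normality to a bound on the Jacobian of $r$.

To obtain that bound, move one entry of $X$ and keep the old network. By convexity, its suboptimality controls the squared displacement of the residuals. To second order, this suboptimality is an explicit term minus a second derivative of $V$. Summing over entries produces the Laplacian of $V$. One integration by parts turns it into a first derivative, which the envelope formula gives exactly.

## Appendix B. Supporting propositions

From now on $y$ denotes the training labels and $\varepsilon=y-f(X)$. Both include $s\xi$, so the noise variance is $\theta^2=\theta_\varepsilon^2+s^2$. Theorem 5 applies with $\theta$ in place of $\theta_\varepsilon$.

Let $B=\|\hat a\|_1$. Let $\hat f^{-i}$ be the fit without observation $i$, with the same coefficient $n\lambda$. Every unit $u\in\mathcal U_1$ satisfies

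$$
\begin{gathered}
\|\nabla u\|\le1,\qquad \mathbb E|u(x_1)|^k\le C_k,\qquad \|u(X)\|\le\|X\|_{\rm op}+C\sqrt n,\\
\big\|(x_i^\top\nabla u(x_i))_{i\le n}\big\|\le\|X\|_{\rm op},\qquad |\Delta u|\le C\kappa\quad\text{(under Assumption 3)}.
\end{gathered}\tag{B.1}
$$

All moments of $\|X\|_{\rm op}/\sqrt n$ and $\|y\|/\sqrt n$ are bounded under (3).

**Proposition B.1 (convexity).** *For $d\ge n$, problem (1) is an instance of (8). In any instance of (8) whose minimum is attained:*

*(i) $\mathcal L(g;X,y)-V(X,y)\ge\frac12\|y-g(X)-r(X,y)\|^2$ for all $g\in\mathcal G$. In particular $r$ is unique.*

*(ii) $\|r\|\le\|y\|$ and $\nabla_yV=r$. The map $y\mapsto r$ is 1-Lipschitz, and $0\preceq\nabla_yr\preceq I$ almost everywhere.*

*(iii) If $y_i$ is replaced by $\hat f^{-i}(x_i)$, then $r_i$ becomes zero. Hence $|r_i|\le|y_i-\hat f^{-i}(x_i)|$.*

**Proposition B.2 (Bellec and Zhang, 2021, 2023).** *Let $z\sim N(0,I_n)$, and let $F:\mathbb R^n\to\mathbb R^n$ be weakly differentiable with $\mathbb E\|F\|^2+\mathbb E\|\nabla F\|_F^2<\infty$. Put $\delta(F)=z^\top F-\operatorname{div}F$. Then:*

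*(i) $\mathbb E\delta(F)=0$ and $\mathbb E\delta(F)^2\le\mathbb E\|F\|^2+\mathbb E\|\nabla F\|_F^2$.*

*(ii) There is $Z\sim N(0,1)$ with $\mathbb E(\delta(F)-\|F\|Z)^2\le15\,\mathbb E\|\nabla F\|_F^2$.*

**Proposition B.3 (a priori bounds).** *Under Assumptions 1 and 2:*

*(i) The $k$-th absolute moments of $B$, $\hat f^{-i}(x_i)$ and $r_i$ are at most $C_k$.*

*(ii) With probability at least $1-Ce^{-cp}$ we have $\|r\|^2\ge cn$, and in case (b) also $\|r-\varepsilon\|^2\le4Kn\lambda$.*

**Proposition B.4 (explicit Jacobian).** *Let $\sigma$ be $C^2$ and definable, and let $d\ge n$. For almost every $(X,y)$ and every minimizer, $\nabla_yr=I-H$ and*

$$
\frac{\partial r}{\partial x_{ij}}=-\partial_j\hat f(x_i)(I-H)e_i-r_iAM^+\nabla_\vartheta\partial_j\hat f(x_i).
$$

**Proposition B.5 (label noise).** *Let Assumptions 1 and 2 hold with $s>0$, and put*

$$
\zeta_j^s=X_j^\top r+\sum_i\pi_i\,\partial_j(\hat f-f)(x_i).
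$$

*(i) Both $\mathbb E(\sum_i\pi_i-\sum_iv_i)^2$ and $\sum_j\mathbb E(\|r\|T_j^s-\zeta_j^s)^2$ are at most $Cn/s^2$.*

*(ii) Under Assumption 3, $\sum_j\mathbb E(\zeta_j^s-\|r\|Z_j)^2\le C(n/s^2+\Lambda)$.*

## Appendix C. Proofs

### C.1 Proof of Theorem 5

**Step 1: the envelope formula.** Let $\hat f$ be the minimizer at $(X,y)$. The function $\mathcal L(\hat f;\cdot,\cdot)$ lies above $V$ and touches it at $(X,y)$. By regularity, $V$ is locally Lipschitz. Wherever $V$ is differentiable,

$$
\partial V/\partial x_{ij}=-r_i\,\partial_j\hat f(x_i). \tag{C.1}
$$

**Step 2: second differences.** Fix $i,j$. Put $X^t=X+te_ie_j^\top$ and $\ell(t)=\frac12(y_i-\hat f(x_i+te_j))^2$. For a function $F$ of $(X,y)$, write $\nabla_t^2F=t^{-2}[F(X^t,y)+F(X^{-t},y)-2F(X,y)]$. Define

$$
R_t=t^{-1}\big[r(X^t,y)-r(X,y)+(\hat f(x_i+te_j)-\hat f(x_i))e_i\big].
$$

Apply Proposition B.1(i) at $(X^t,y)$ with $g=\hat f$. This gives

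$$
\tfrac{t^2}2\|R_t\|^2\le V(X,y)+\ell(t)-\ell(0)-V(X^t,y).
$$

Adding the same inequality for $-t$ yields

$$
\tfrac12\big(\|R_t\|^2+\|R_{-t}\|^2\big)\le\frac{\ell(t)+\ell(-t)-2\ell(0)}{t^2}-\nabla_t^2V. \tag{C.2}
$$

**Step 3: integration.** Integrate (C.2) in $(X,y)$ against a smooth compactly supported $\chi\ge0$. By dominated convergence, the first term on the right tends to $\int\chi\,\ell''(0)$. For the second term,

$$
-\int\chi\,\nabla_t^2V=-\int V\,\nabla_t^2\chi\ \longrightarrow\ \int\frac{\partial V}{\partial x_{ij}}\frac{\partial\chi}{\partial x_{ij}} .
$$

The difference quotients of $r$ in $x_{ij}$ are therefore bounded in $L^2_{\rm loc}$. Together with Proposition B.1(ii), this gives $r\in W^{1,2}_{\rm loc}$. By weak lower semicontinuity and (C.1),

$$
\int\chi\Big\|\frac{\partial r}{\partial x_{ij}}+\partial_j\hat f(x_i)e_i\Big\|^2\le\int\chi\big[(\partial_j\hat f(x_i))^2-r_i\partial_j^2\hat f(x_i)\big]-\int r_i\,\partial_j\hat f(x_i)\frac{\partial\chi}{\partial x_{ij}}. \tag{C.3}
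$$

Mollification extends (C.3) to Lipschitz $\chi\ge0$ with compact support.

The density $q$ of $(X,y)$ is locally Lipschitz, and

$$
\partial\log q/\partial x_{ij}=-x_{ij}+\varepsilon_i\partial_jf(x_i)/\theta^2 .
$$

Take $\chi=q\,\chi_0(\cdot/R)$, where $\chi_0$ is a smooth cutoff equal to 1 near the origin. Sum (C.3) over $i,j$ and let $R\to\infty$. The terms on the right are integrable, because $\Gamma,\Lambda<\infty$ and $\|r\|\le\|y\|$. The derivative of the cutoff contributes $O(1/R)$. Fatou's lemma on the left proves (9).

**Step 4: normal approximation.** The change of variables $(X,\varepsilon)\mapsto(X,f(X)+\varepsilon)$ is bi-Lipschitz. It therefore preserves $W^{1,2}_{\rm loc}$, and the chain rule holds. Let $D_j$ be the Jacobian of $X_j\mapsto r(X,f(X)+\varepsilon)$. Its $i$-th column is

$$
\partial r/\partial x_{ij}+\partial_jf(x_i)\,\partial r/\partial y_i .
$$

Hence $\zeta_j=X_j^\top r-\operatorname{tr}D_j$. Since $\|\partial r/\partial y_i\|\le1$, inequality (9) gives

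$$
\mathcal E:=\sum_j\mathbb E\|D_j\|_F^2\le3(Q+\Gamma+nK^2). \tag{C.4}
$$

Apply Proposition B.2(ii) to $X_j$, conditionally on $\varepsilon$ and the other columns. Summing over $j$ gives (10). ∎

### C.2 Proofs of Theorems 1 and 2

Problem (1) is regular, because $B\le\|y\|^2/(2n\lambda)$. By (B.1), we have $\Gamma\le n\mathbb EB^2$ and

$$
Q\le\Gamma+\Lambda+\mathbb E\big[B\|r\|(\|X\|_{\rm op}+K\|\varepsilon\|/\theta^2)\big],\qquad \Lambda\le C\kappa\sqrt n\,\mathbb E[B\|r\|].
$$

Proposition B.3(i) now gives

$$
\mathcal E\le3(Q+\Gamma+nK^2)\le Cn+3\Lambda,\qquad\Lambda\le C\kappa n. \tag{C.5}
$$

By Proposition B.4, $v_i=1-H_{ii}$ and $\zeta_j=\|r\|T_j$ almost surely. Thus (10) implies (5).

At most $m$ terms of the sum in (5) exceed $C\kappa/m$. For any other $j$ and any $\eta>0$, Proposition B.3(ii) gives

$$
\mathbb P(|T_j-Z_j|>\eta)\le C\kappa/(m\eta^2)+Ce^{-cp}.
$$

The Kolmogorov distance is at most this probability plus $\eta$. Taking $\eta=(\kappa/m)^{1/3}$ proves (6).

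Theorem 2 follows in the same way from Proposition B.5 and (C.5). ∎

### C.3 Proofs of the supporting propositions

**Proof of Proposition B.1.** Consider a network of any finite width. Suppose the vectors $\sigma(\bar X\omega_k)$ of its active neurons are linearly dependent. Move $a$ along a null combination, in a direction that does not increase $\|a\|_1$, until one coefficient vanishes. Repeating this leaves at most $n$ neurons.

Hence for $d\ge n$ a minimizer of (1) is optimal among all widths. It solves (8) with $\mathcal G$ the space of finite networks and $P(g)=n\lambda\inf\|a\|_1$, the infimum being over representations of $g$.

(i) For $t\in(0,1)$, convexity gives

$$
0\le\mathcal L((1-t)\hat f+tg)-V\le t(\mathcal L(g)-V)-\tfrac{t(1-t)}2\|g(X)-\hat f(X)\|^2 .
$$

Divide by $t$ and let $t\to0$.

(ii) Comparison with $g=0$ gives $\|r\|\le\|y\|$. In $y$, the function $V$ is convex, being a partial minimum of a convex function. The function $V-\|y\|^2/2$ is concave, being a minimum of affine functions. So $V$ is $C^{1,1}$ in $y$, with Hessian between $0$ and $I$. Its gradient is that of the touching function $\mathcal L(\hat f;X,\cdot)$, namely $r$.

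(iii) With the modified label, the $i$-th loss term vanishes at $\hat f^{-i}$. This function is then optimal for the full problem. The inequality follows from (ii). ∎

**Proof of Proposition B.2.** Part (i) follows from Stein's formula and the second order formula $\mathbb E\delta(F)^2=\mathbb E\|F\|^2+\mathbb E\operatorname{tr}[(\nabla F)^2]$ of Bellec and Zhang [2021].

We recall the argument for (ii). Let $F_0=F-\mathbb EF$ and $\mathcal D=\mathbb E\|\nabla F\|_F^2$. Let $Z=z^\top\mathbb EF/\|\mathbb EF\|$, or $Z=z_1$ if $\mathbb EF=0$. Then

$$
|\delta(F)-\|F\|Z|\le|\delta(F_0)|+|Z|\,\|F_0\|.
$$

The Poincaré inequality gives $\mathbb E\|F_0\|^2\le\mathcal D$, so $\mathbb E\delta(F_0)^2\le2\mathcal D$. For bounded smooth $F$, integration by parts in $Z$ gives

$$
\mathbb EZ^2\|F_0\|^2=\mathbb E\|F_0\|^2+2\mathbb E[ZF_0^\top\partial_ZF_0]\le3\mathcal D+\tfrac12\mathbb EZ^2\|F_0\|^2 .
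$$

Thus $\mathbb EZ^2\|F_0\|^2\le6\mathcal D$, and this extends to general $F$ by density. Finally $(\sqrt2+\sqrt6)^2<15$. ∎

**Proof of Proposition B.3.** We always have $B\le\|y\|^2/(2n\lambda)$. This bounds the moments of $B$ in case (a).

In case (b), $\|\bar X\|_{\rm op}\le4\sqrt n$ with probability at least $1-e^{-n/2}$. Condition on such an $X$, and let $W=\sup_{\|\omega\|\le1}|\varepsilon^\top\sigma(\bar X\omega)|$. The Sudakov–Fernique inequality bounds the mean of $W$ by $\theta(8\sqrt{n(p+1)}+\sqrt n)$. Also $W$ is $5\sqrt n$-Lipschitz in $\varepsilon$. So with conditional probability at least $1-e^{-p}$,

$$
W\le20\,\theta\sqrt{np}\le n\lambda/2 .
$$

By Carathéodory's theorem, the integral in (b) agrees on the data with a finite network with $\|a\|_1\le K$. Comparing $\hat f$ with that network gives

$$
\tfrac12\|r-\varepsilon\|^2+n\lambda B\le\tfrac12Kn\lambda+W(B+K)+Kn\lambda .
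$$

Hence $\|r-\varepsilon\|^2+n\lambda B\le4Kn\lambda$. Off this event, use $B\le\|y\|^2/(2n\lambda)$, $1/\lambda\le C\sqrt n$ and $n\le p^K$. This bounds the moments of $B$.

The same argument applies with one row deleted. Since $\hat f^{-i}$ is independent of $x_i$, the bounds (B.1) and Proposition B.1(iii) complete (i).

It remains to bound $\|r\|$ from below. If $B=0$, then $r=y$, and $\|y\|^2\ge cn$ with probability at least $1-e^{-cn}$. Otherwise, stationarity in an active coefficient gives $|r^\top u(X)|=n\lambda$ for its unit $u$. By (B.1), $\|r\|\ge c\lambda\sqrt n$ on the event $\|X\|_{\rm op}\le C\sqrt n$. This settles case (a), and case (b) when $\lambda\ge\theta^2/(16K)$. In the remaining case, $\|r\|\ge\|\varepsilon\|-\theta\sqrt n/2$ on the event $W\le n\lambda/2$. ∎

**Proof of Proposition B.4.** The set of all $(X,y,a,\omega)$ such that $(a,\omega)$ minimizes (1) is definable. For any finite $k$, it splits into finitely many $C^k$ manifolds on which the signs of the coefficients $a$ are constant [van den Dries, 1998]. Take $k$ larger than the ambient dimension. By Sard's theorem, almost every $(X,y)$ is a regular value of the projection from each of these manifolds.

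Every minimizer at such a point lies on a local $C^1$ family of minimizers with constant signs. Differentiating the stationarity equation in $\vartheta$ along that family gives

$$
M\frac{\partial\vartheta}{\partial y}=A^\top,\qquad M\frac{\partial\vartheta}{\partial x_{ij}}=r_i\nabla_\vartheta\partial_j\hat f(x_i)-\partial_j\hat f(x_i)A^\top e_i .
$$

The first identity puts the range of $A^\top$ inside that of $M$, so $A=AM^+M$. Now substitute into

$$
\nabla_yr=I-A\frac{\partial\vartheta}{\partial y},\qquad \frac{\partial r}{\partial x_{ij}}=-\partial_j\hat f(x_i)e_i-A\frac{\partial\vartheta}{\partial x_{ij}} .\qquad∎
$$

**Proof of Proposition B.5.** We apply Proposition B.2(i) to $\xi$, conditionally on $X$ and $\varepsilon-s\xi$.

(i) Let $b\in\mathbb R^n$ depend only on $X$. The field $F=\operatorname{diag}(b)r/s$ has Jacobian $\operatorname{diag}(b)\nabla_yr$, whose Frobenius norm is at most $\|b\|$. Thus

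$$
\mathbb E\Big(\sum_ib_i(\pi_i-v_i)\Big)^2\le\mathbb E\sum_ib_i^2(r_i^2/s^2+1). \tag{C.6}
$$

Taking $b_i=1$ proves the first claim. By the definition of $\bar\beta_j$,

$$
\|r\|T_j^s-\zeta_j^s=\sum_i(\pi_i-v_i)\partial_jf(x_i)-\bar\beta_j\sum_i(\pi_i-v_i).
$$

Apply (C.6) to both terms. Sum over $j$, using $\|\nabla f\|\le K$ and $\|\bar\beta\|\le K$.

(ii) The function $\tilde V(X,\varepsilon)=V(X,f(X)+\varepsilon)$ is locally Lipschitz. By (C.1),

$$
\partial\tilde V/\partial\varepsilon_l=r_l,\qquad \partial\tilde V/\partial x_{ij}=h_{ij}:=r_i\,\partial_j(f-\hat f)(x_i).
$$

Distributional derivatives commute. So $h_j=(h_{ij})_{i\le n}$ is weakly differentiable in $\varepsilon$, with Jacobian $D_j^\top$.

The field $h_j/s$ therefore has divergence $\operatorname{tr}D_j$ in $\xi$, and $\delta(h_j/s)=\zeta_j-\zeta_j^s$. Consequently

$$
\sum_j\mathbb E(\zeta_j-\zeta_j^s)^2\le s^{-2}\,\mathbb E[(K+B)^2\|r\|^2]+\mathcal E .
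$$

Combine this with (10) and the first part of (C.5). ∎

### C.4 Proof of Theorem 3

Write $Y\prec b$ if $\|Y\|_{L^k}\le p^{o(1)}b$ for every fixed $k$. By Hölder's inequality this relation is preserved under products. Set

$$
h=p^{\delta/8}/n,\qquad t=(p/n)^{3/4},\qquad u=\xi/\|\xi\| .
$$

The event $\Omega=\{\|u\|_\infty\le n^{-1/2}\log n,\ \|\xi\|\le2\sqrt n\}$ has probability tending to one.

Let $\sigma_h$ be ReLU convolved with the triangular density on $[-h,h]$. It is $C^2$ and equals $\sigma$ outside $[-h,h]$. It satisfies $|\sigma_h-\sigma|\le h$, $|\sigma_h'-\sigma'|\le1$ and $0\le\sigma_h''\le1/h$.

Let $\mathcal L_h$ and $V_h$ refer to the problem with activation $\sigma_h$. For large $p$ it satisfies Assumption 2 with $4K$ in place of $K$. Let $g^*$ be its minimizer. Let $g$ be the network with the weights of $\hat f$ and the activation $\sigma_h$. Superscripts $*$ and $g$ mark quantities computed from $g^*$ and $g$.

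By Proposition B.3(i) and $n\le p^K$, each of $B$, $B^*$, $\|r\|_\infty$ and $\|r^*\|_\infty$ is $\prec1$.

**Step 1: few points lie near a kink.** Let

$$
N=\sup_{\omega\in\mathbb S}\#\{i:|\omega^\top\bar x_i|\le p/n\}.
$$

For $\omega=(w,b)\in\mathbb S$, the density of $N(b,\|w\|^2)$ on $[-\frac12,\frac12]$ is bounded by an absolute constant. So each of these slabs has probability at most $Cp/n$.

We use the relative Vapnik–Chervonenkis inequality [Boucheron et al., 2005, Theorem 5.1]. With probability at least $1-\eta$, every set $E$ in a class with shatter coefficient $\mathcal S$ contains at most

$$
2n\,\mathbb P(E)+4\log(4\mathcal S(2n)/\eta)
$$

sample points. For slabs, $\mathcal S(2n)\le(2n+1)^{2(p+1)}$. Hence $N\prec p$.

**Step 2: the rounded problem.** We have $\Lambda^*\le\mathbb E[\|r^*\|_\infty B^*N]/h=o(np)$. Proposition B.5(ii) gives

$$
\sum_j\mathbb E(\zeta_j^{s,*}-\|r^*\|Z_j)^2=o(np). \tag{C.7}
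$$

**Step 3: $g$ is nearly optimal.** Exchange $\sigma$ and $\sigma_h$ in a network with output weights $a$. The fitted vector changes by at most $\|a\|_1Nh$ in $\ell_1$ and $\|a\|_1h$ in $\ell_\infty$.

Apply this to $\hat f$ and to $g^*$. Each objective value changes by a quantity $\prec ph$. Since $\hat f$ is optimal for ReLU,

$$
\epsilon:=\mathcal L_h(g)-V_h\prec ph,\qquad\|r-r^g\|_1\prec ph\le1 .
$$

Proposition B.1(i) then gives $\|r-r^*\|\prec1$.

Define $G_j=\sum_iu_ir_i\partial_j\hat f(x_i)$, and likewise $G_j^g$ and $G_j^*$. On $\Omega$,

$$
\|G-G^g\|\le\|u\|_\infty\big(\|r\|_\infty BN+B\|r-r^g\|_1\big)\prec p/\sqrt n . \tag{C.8}
$$

**Step 4: nearly optimal networks have nearly equal averaged derivatives.** Let $X^{\tau}=X+\tau ue_j^\top$ and $\Psi_j(\tau)=V_h(X^\tau,y)$. The functions $\tau\mapsto\mathcal L_h(g;X^\tau,y)$ and $\tau\mapsto\mathcal L_h(g^*;X^\tau,y)$ lie above $\Psi_j$. At $\tau=0$ they exceed it by $\epsilon$ and $0$, and their slopes are $-G_j^g$ and $-G_j^*$.

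On $\Omega$ we have $h+t\|u\|_\infty\le p/n$ for large $p$. So for $|\tau|\le t$, each neuron has $\sigma_h''\ne0$ at no more than $N$ points. On this interval, the second derivative of the first function is therefore at most

$$
B^2+\|u\|_\infty^2\,(\|r^g\|_\infty+B)\,\frac Nh\sum_k|\hat a_k|\,\hat\omega_{kj}^2 .
$$

Let $S_j$ be the sum of this bound and its analogue for $g^*$. Since $\sum_j\hat\omega_{kj}^2\le1$, we have $1_\Omega\,p^{-1}\sum_jS_j\prec1+1/(nh)\le2$.

Expand one function at $\pm t$ and the other at $\mp t$, and add. This gives

$$
t\,|G_j^g-G_j^*|\le\epsilon+t^2S_j+2\Psi_j(0)-\Psi_j(t)-\Psi_j(-t). \tag{C.9}
$$

It remains to bound the mean of the second difference. The function $\Psi_j$ is Lipschitz on $[-t,t]$. By the envelope argument, $\Psi_j'(\tau)=-G_j^*(X^\tau,y)$ for almost every $\tau$, where $G_j^*$ is recomputed at the shifted data.

Let $q_\xi$ be the conditional density of $(X,y)$ given $\xi$. The likelihood ratio for the shift is

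$$
\rho_\tau=\frac{q_\xi(X^{-\tau},y)}{q_\xi(X,y)}=\exp\Big(\tau u^\top X_j-\frac{\tau^2}2\Big)\exp\Big(\frac{(\varepsilon-s\xi)^\top\nu-\|\nu\|^2/2}{\theta_\varepsilon^2}\Big).
$$

Here $\nu=f(X^{-\tau})-f(X)$ has norm at most $K|\tau|$. Integrating first in the noise and then in $X$ gives

$$
\mathbb E[(\rho_\tau-1)^2\mid\xi]\le e^{\tau^2(1+K^2/\theta_\varepsilon^2)}-1\le C\tau^2 .
$$

By the Cauchy–Schwarz inequality,

$$
\mathbb E[2\Psi_j(0)-\Psi_j(t)-\Psi_j(-t)\mid\xi]=\int_0^t\mathbb E[G_j^*(\rho_\tau-\rho_{-\tau})\mid\xi]\,d\tau\le Ct^2\,\mathbb E[(G_j^*)^2\mid\xi]^{1/2}.
$$

Also $\|G^*\|\le B^*\|r^*\|\prec\sqrt n$. The event $\Omega$ depends only on $\xi$, so (C.8) and (C.9) yield

$$
\frac1p\sum_j\mathbb E\big[1_\Omega|G_j-G_j^*|\big]\le p^{o(1)}\Big(\sqrt{\frac pn}+\frac{ph}t+t+t\sqrt{\frac np}\Big)\le p^{-\delta/8+o(1)}=o(s). \tag{C.10}
$$

**Step 5: conclusion.** We have

$$
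\zeta_j^s-\zeta_j^{s,*}=X_j^\top(r-r^*)-\frac1s\sum_i\xi_i(r_i-r_i^*)\partial_jf(x_i)+\frac{\|\xi\|}s(G_j-G_j^*).
$$

As vectors indexed by $j$, the first two terms have norm $\prec\sqrt n/s$. Combine this with (C.7), (C.10), $\|r-r^*\|\prec1$ and Proposition B.5(i). We obtain

$$
\frac1p\sum_j\mathbb E\Big[1_\Omega\frac{\|r\|}{\sqrt n}\,|T_j^s-Z_j|\Big]\to0 .
$$

Markov's inequality over $j$ and Proposition B.3(ii) finish the proof. ∎

### C.5 Proof of Theorem 4

**(i)** Put $\gamma=\varepsilon/\theta$ and $m_i=(\hat f^{-i}(x_i)-f(x_i))/\theta$. Hold everything except $\gamma_i$ fixed, and write $r_i=\theta F(\gamma_i)$. By Proposition B.1, $F'=v_i\in[0,1]$ and $F(m_i)=0$.

Let $\mathbb E_i$ integrate over $\gamma_i$, and suppose that $|m_i|\le R$. By monotonicity of the Mills ratio,

$$
\mathbb E_i|F|=\int F'(z)\big[(1-\Phi(z))1_{z>m_i}+\Phi(z)1_{z<m_i}\big]dz\le\frac{\mathbb E_iv_i}{\varphi(R)} .
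$$

Since $|F|\le|\gamma_i-m_i|$, we also have, without restriction on $m_i$,

$$
F^2\le2R|F|\,1_{|m_i|\le R}+4(|\gamma_i|\vee|m_i|)^4/R^2 .
$$

Summing over $i$ and using Proposition B.3(i) gives

$$
\theta^{-2}\,\mathbb E[\|r\|^2\mid X]\le\frac{2R}{\varphi(R)}\,\mathbb E\Big[\sum_iv_i\Bigm|X\Big]+U_R,\qquad U_R\ge0,\quad\mathbb EU_R\le Cn/R^2 .
$$

By Proposition B.3(ii), the left side is at least $cn$ with probability tending to one. Hence $\mathbb E[\sum_iv_i\mid X]\ge cn\varphi(R)/R$ with probability at least $1-C/R^2-o(1)$.

Proposition B.2(i) gives

$$
\mathbb E\Big(\sum_iv_i-\varepsilon^\top r/\theta^2\Big)^2\le Cn. \tag{C.11}
$$

The Poincaré inequality in $\varepsilon$ gives $\mathbb E\operatorname{Var}(\varepsilon^\top r\mid X)\le Cn$. So $\sum_iv_i$ is within $O_{\mathbb P}(\sqrt n)$ of its conditional mean. As $R$ is arbitrary, $n/\sum_iv_i=O_{\mathbb P}(1)$. The two claims follow from $\|r\|\le\|y\|$ and Proposition B.5(i).

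**(ii)** By Proposition B.3(ii), both $\|r\|^2/n$ and $\varepsilon^\top r/n$ are within $C\sqrt\lambda+o_{\mathbb P}(1)$ of $\theta^2$. Conclude with (C.11).

**(iii)** Let $\Pi=I-H_{\rm RF}$, so that $\|\Pi\|_{\rm op}\le1$. Proposition C.2.4 of Shen and Bellec [2020] gives $\|\Pi\|_F^2\ge c'n$ with probability tending to one, for some $c'>0$.

Rotating the covariates and the random weights together preserves their law and $\Pi$. We may therefore take $U$ to be the polar factor of an independent matrix $\tilde U$ with iid $N(0,1/p)$ entries. Then $\|U-\tilde U\|_F=O_{\mathbb P}(p^{-1/2})$.

Let $\tilde X$ be $X$ with rows rescaled to norm $\sqrt p$, and let $\tilde y=g(\tilde X\tilde U)+\varepsilon$. Since $\mathbb E\|(X-\tilde X)\tilde U\|_F^2=O(n/p)$, we have $\|y-\tilde y\|=O_{\mathbb P}(1)$.

Condition on $X$ and the weights, and put $\Theta=\tilde X\tilde X^\top/p$. The Hermite expansion of $g$ gives

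$$
\mathbb E\tilde y\tilde y^\top=\theta_\varepsilon^2I+\sum_{k\ge0}c_k\Theta^{\circ k},\qquad c_k\ge0,\qquad\sum_{k\ge2}c_k=\theta_{\rm NL}^2 .
$$

The entrywise powers $\Theta^{\circ k}$ are positive semidefinite. For $k\ge2$, we have $\|\Theta^{\circ k}-I\|_F^2\le\sum_{i\ne l}\Theta_{il}^4=O_{\mathbb P}(1)$. Therefore

$$
\mathbb E\|\Pi\tilde y\|^2\ge(\theta_\varepsilon^2+\theta_{\rm NL}^2)\|\Pi\|_F^2-O_{\mathbb P}(\|\Pi\|_F).
$$

By the Poincaré inequality, the conditional variance of $\|\Pi\tilde y\|$ is at most $\theta_\varepsilon^2+K^2\|\tilde X\|_{\rm op}^2/p=O_{\mathbb P}(1)$. Finally $(\operatorname{tr}\Pi)^2\le n\|\Pi\|_F^2$, so $nL_{\rm RF}^2\ge\|\Pi y\|^2/\|\Pi\|_F^2$. This proves the claim. ∎

### C.6 Proofs of the corollaries

**Corollary 1.** Let $b_i=(\partial_jf(x_i)-\beta_j)_{j\in S}$. These vectors are iid and centered, and $\mathbb E(b_1^\top b_2)^2=\|\Sigma_S\|_F^2$. Since $v_i\in[0,1]$,

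$$
\mathbb E\sum_{j\in S}\Big[(\bar\beta_j-\beta_j)\sum_iv_i\Big]^2\le\sum_{i,l}\mathbb E|b_i^\top b_l|\le nK^2+n^2\|\Sigma_S\|_F=o(np).
$$

By Proposition B.3(ii), replacing $\bar\beta_j$ by $\beta_j$ changes $T_j$ by $o_{\mathbb P}(1)$, uniformly outside $o(p)$ coordinates of $S$. For $T_j^s$ the change is multiplied by $\sum_i\pi_i/\sum_iv_i$, which tends to one by Theorem 4(i). ∎

**Corollary 2.** The reduction in the proof of Proposition B.1 lowers the fan-in of each unit to $n$ without changing its values on the data. The minimum is therefore attained on a compact parameter set, and the problem is an instance of (8).

If $u=\sigma(\sum_kc_ku_k)$, then $|u|\le1+\sum_k|c_k||u_k|$ and

$$
\nabla u=\sigma'\sum_kc_k\nabla u_k,\qquad\nabla^2u=\sigma''\Big(\sum_kc_k\nabla u_k\Big)^{\otimes2}+\sigma'\sum_kc_k\nabla^2u_k .
$$

Induction on the depth gives regularity and (B.1), with constants depending on $D$. In case (a), the proofs of Theorems 2 and 4(i) use no other property of the units. ∎
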